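# On the Number of Data Accesses Needed by Limited Memory Semi-Stochastic Methods for Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much random sampling can reduce the cost of fitting a multinomial logistic model when the training set does not fit in memory. There are $m$ training points in the unit ball of $\mathbb R^d$ and $C$ classes, and the goal is to match, within $1/(4m)$, the best model whose class vectors have norm at most $R$. In each epoch a method receives a pass in the stored order, a freshly shuffled pass, and $m$ independent draws. It may reread the draws, and each half of the shuffled pass, visiting every entry up to $q$ times. It keeps $S$ bits of memory, and its computation is unrestricted.

We prove that if $d\ge R^2$ and $m$ exceeds a fixed polynomial in $q$, $S$ and $R$, then every such method needs

$$\min\{R,\ (CR^2)^{1/3}\}$$

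epochs in the worst case, up to a logarithmic factor. A Newton method with enough memory for one Hessian attains this bound up to logarithmic factors, and it needs no acceleration when $C\ge R$. The proof rests on a new lower bound for following pointers through resampled and reshuffled data.

## 1 Introduction

Methods for large learning problems reach their data in two ways: they sweep the whole training set, or they sample from it. Byrd, Chin, Neveitt and Nocedal [5] combined the two in their *semi-stochastic* methods, which compute the gradient by a sweep and then run conjugate gradients (CG) on a freshly sampled Hessian. They tested these methods on multinomial logistic regression and measured cost by the number of accessed data points. In this paper we ask how small that number can be made by *any* method that combines sweeps with uniform samples.

The training set consists of pairs $(z_i,y_i)$, $i=1,\dots,m$, with $z_i\in\mathbb R^d$, $\|z_i\|\le1$ and $y_i\in\{0,\dots,C-1\}$. For $w=(w_0,\dots,w_{C-1})\in\mathbb R^{Cd}$ the objective is

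$$J(w)=\frac1m\sum_{i=1}^m\Big[\ln\sum_{c}\exp(w_c^Tz_i)-w_{y_i}^Tz_i\Big].\tag{1.1}$$

Let $Q=\{w:\max_c\|w_c\|\le R\}$. We call $w$ an *$\varepsilon$-solution* if $J(w)\le\min_QJ+\varepsilon$. It need not lie in $Q$.

Oracle complexity does not answer our question. The gradient of one term of (1.1) essentially reveals its training point, so a method with unlimited memory is finished after $m$ accesses. The data must be revisited because they cannot be stored. We therefore limit the memory and place no restriction on what is computed.

Our main result, Theorem 2.1, concerns accuracy $\varepsilon=1/(4m)$, dimension $d\ge R^2$, and training sets larger than a fixed polynomial in the memory and in $R$. In this regime the worst-case number of accessed data points is at least $m\rho$, up to a logarithmic factor, where

$$\rho=\min\{R,\ (CR^2)^{1/3}\}.\tag{1.2}$$

The bound is attained, up to logarithmic factors, once the memory can hold a Hessian. It applies to stochastic gradient steps, to variance reduction by full gradients, to random reshuffling, and to polynomially many CG iterations on a sample of half the data. It also shows the effect of the number of classes: the cost per training point rises from $R^{2/3}$ for two classes to $R$ for many.

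The main difficulty is the randomness of access. Lower bounds for sweeps in a fixed order divide the data among a few parties who communicate rarely. No such division survives when the data are reshuffled in every epoch. We hide a chain of critical training points among many decoy chains, and show that a small memory cannot notice if some of the decoys are made to arrive together with the critical chain. This restores the division into parties.

Lower bounds for finite sums are known in first and second order oracle models [18, 1, 19], and Kornowski and Shamir [14] obtain the exponent $2/3$ for deterministic linear separation by matrix-vector products. These results restrict how a method may use the data. Dagan, Kur and Shamir [10] bound the memory needed for linear prediction in one pass. Assadi, Karpov and Zhang [2] treat linear programs read in a fixed order, with bounds that become trivial after logarithmically many passes.

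For randomized access, Chakrabarti, Cormode and McGregor [8] study streams that are shuffled once. Time-space bounds for independent draws are given in [17, 11, 12], for functions such as parity that a single sweep evaluates. To our knowledge, no earlier result gives a polynomial lower bound on the number of epochs for unrestricted methods with polynomial memory that may sweep, sample and reshuffle. Our upper bound adapts known techniques [13, 7, 15], and we prove it so that both bounds hold in one model.

Section 2 defines the methods and states the main theorem. Section 3 presents the Newton method. Section 4 proves the lower bound for following pointers, and Section 5 transfers it to (1.1). Section 6 discusses limitations and open questions.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $|w|=\max_c\|w_c\|$, and $[N]=\{1,\dots,N\}$. Total variation distance is denoted by $\mathrm{TV}$ and relative entropy by $\mathrm{KL}$. Entropies use natural logarithms, and $Y|E$ is the law of $Y$ given $E$. The constants $\gamma_i$ and those in $O(\cdot)$ are absolute.

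## 2 Semi-Stochastic Methods

A method keeps a state of $S$ bits and reads lists of training points with a head that starts at the first entry. In one step it sees its state, its place in the schedule and in the list, the current training point with its index, and a random seed of unlimited length drawn at the start. By an arbitrary measurable rule it then chooses a new state and either moves to an adjacent entry or leaves the list for good. Its output is a function of the final state and the seed.

An **epoch** presents four lists in turn:

1. a fresh sample of $m$ training points, drawn uniformly with replacement;
2. the training set in its stored order;
3. the first half of a fresh uniformly random permutation of the training set;
4. the second half of that permutation.

An **$(S,q)$-method** reads list 2 from left to right, and never visits an entry of lists 1, 3 or 4 more than $q$ times.

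Consider an iteration of either algorithm in [5], run in finite precision with a Hessian sample of at most 50%. It fits in one epoch with $q=2\max_{cg}$, where $\max_{cg}$ is the CG iteration limit. The gradient comes from list 2, and the Hessian sample is an initial segment of list 3. Each further sweep made by the line search takes one more epoch. A round of $m$ stochastic gradient steps, with replacement or with reshuffling, also fits in one epoch.

**Theorem 2.1** *Let $C\ge2$ and $R\ge1$, and define $\rho$ by (1.2).*

*(a) Suppose that $q\ge1$ and*

$$d\ge R^2,\qquad S\ge\log_2m,\qquad m\ge\gamma_1(qS)^5\rho^{23},\qquad\varepsilon\le\frac1{4m}.\tag{2.1}$$

*If an $(S,q)$-method with $T$ epochs returns an $\varepsilon$-solution with probability at least $1/2$ on every training set, then*

$$T\ge\frac{\gamma_2\,\rho}{\ln(4mC)}-1.$$

*(b) Let $m$ and $d$ be arbitrary, let $0<\varepsilon\le1/2$, and set $L=\ln(mCdR/\varepsilon)$. There is a deterministic method with $O((Cd)^2L)$ bits of memory that returns an $\varepsilon$-solution after $O(\rho L^2)$ passes in the stored order.*

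The two parts apply together when $d\ge R^2$, $\varepsilon=1/(4m)$, and $m$ is a sufficiently large fixed power of $qCd$. Part (a) gives the following bound in the cost measure of [5].

**Corollary 2.2** *Assume (2.1) with $q=1$. Consider a method with $S$ bits of memory that adaptively interleaves independent uniform draws with complete passes, each in the stored order or freshly shuffled. Suppose that it never accesses more than $A$ data points and returns an $\varepsilon$-solution with probability at least $1/2$ on every training set. Then $A\ge m\big(\gamma_2\rho/\ln(4mC)-2\big)$.*

**Proof.** Serve the requests of the method from successive epochs, skipping what it does not ask for. In each epoch it stops, makes $m$ draws, or completes a pass. Hence $A/m+1$ epochs suffice, and Theorem 2.1(a) applies. $\square$

## 3 A Newton Method That Attains the Bound

The basic iteration is a trust region Newton method of the kind analyzed in [13]. It is applied to

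$$\phi(w)=J(w)+\tfrac\lambda2\|w-u\|^2,\qquad\lambda>0.$$

**Algorithm N: Newton Method with an Inexact Hessian**

Choose a compact convex set $X$ whose diameter in the norm $|\cdot|$ is at most $2E$, where $E\ge1$, and a point $w\in X$. Repeat:

1. In one pass, compute $g=\nabla\phi(w)$ and a matrix $B$ such that
$$\tfrac12\nabla^2\phi(w)\preceq B\preceq2\nabla^2\phi(w).\tag{3.1}$$
2. Let $p$ minimize $g^Tp+8p^TBp$ subject to $w+p\in X$ and $|p|\le1$.
3. Set $w\leftarrow w+p$.

For Theorem 2.1(b) we obtain $B$ by accumulating the Hessian. The analysis uses only (3.1), so a weighted Hessian sample that satisfies it, such as one selected by online row sampling [9], serves equally well.

### 3.1 Convergence Properties

**Lemma 3.1** *Each iteration of Algorithm N multiplies $\phi(w)-\min_X\phi$ by at most $1-1/(512E)$.*

**Proof.** The second derivative of one term of (1.1) in a direction $v$ is $\min_{\mu}\sum_cP_c(v_c^Tz-\mu)^2$, where the $P_c$ are the predicted class probabilities. A step with $|p|\le1$ changes each $P_c$ by a factor in $[e^{-2},e^2]$. Since $2e^2<16$, condition (3.1) gives

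$$g^Tp+\tfrac1{32}p^TBp\ \le\ \phi(w+p)-\phi(w)\ \le\ g^Tp+8p^TBp.$$

Let $w^\circ$ minimize $\phi$ on $X$, and let $p^\circ=(w^\circ-w)/(2E)$. By convexity, the left side at $p^\circ$ is at most $-(\phi(w)-\phi(w^\circ))/(2E)$. The right side at the feasible step $p^\circ/256$ equals $1/256$ times the left side at $p^\circ$. $\square$

**Proof of Theorem 2.1(b).** Take $X=Q$, $E=R$, $u=0$ and $\lambda=\varepsilon/(CR^2)$, and start at $0$, where $J=\ln C$. Lemma 3.1 gives an $\varepsilon$-solution in $O(RL)$ passes. This settles the case $C\ge R$.

For $C<R$ we accelerate, following the idea of [15, 7]. Let $D=R\sqrt C$, and set

$$\theta=1/\lceil D^{2/3}\rceil,\qquad A_k=\frac{D^2}{(1-\theta)^k\ln C},\qquad\lambda_k=\frac1{\theta^2A_{k+1}},\qquad n=\Big\lceil\frac1\theta\ln\frac{2\ln C}\varepsilon\Big\rceil.$$

Starting from $w^{0}=w^{-1}=0$, define for $k<n$

$$u^k=w^k+(1-\theta)(w^k-w^{k-1}),\qquad\hat w^{k+1}=\arg\min_{w\in Q}\Big\{J(w)+\frac{\lambda_k}2\|w-u^k\|^2\Big\},$$

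and let $w^{k+1}\in Q$ be any point within distance $\delta$ of $\hat w^{k+1}$. Let $w^*$ minimize $J$ on $Q$, and put

$$\Delta_k=\|\hat w^{k+1}-u^k\|,\qquad v^k=w^{k-1}+\frac{w^k-w^{k-1}}\theta,\qquad\Phi_k=A_k\big(J(w^k)-J(w^*)\big)+\tfrac12\|v^k-w^*\|^2.$$

The point $x=(1-\theta)w^k+\theta w^*$ lies in $Q$, so strong convexity gives

$$J(\hat w^{k+1})+\frac{\lambda_k}2\Delta_k^2+\frac{\lambda_k}2\|x-\hat w^{k+1}\|^2\le(1-\theta)J(w^k)+\theta J(w^*)+\frac{\lambda_k}2\|x-u^k\|^2.$$

Here $x-u^k=\theta(w^*-v^k)$ and $x-w^{k+1}=\theta(w^*-v^{k+1})$. Also, $J$ is 2-Lipschitz and $Q$ has Euclidean diameter $2D$. Multiplying by $A_{k+1}$, we obtain

$$\Phi_{k+1}+\frac{\Delta_k^2}{2\theta^2}\le\Phi_k+2\delta\big(A_n+D/\theta^2\big).$$

We have $\Phi_0\le3D^2/2$. Choose $\delta\le1/4$ with $\ln(1/\delta)=O(L)$ so that the $n$ error terms total at most $D^2/2$. Then

$$J(w^n)-J(w^*)\le2D^2/A_n\le\varepsilon,\qquad\sum_k\Delta_k^2\le4D^2\theta^2\le4/\theta\le4n.$$

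In particular $\sum_k\Delta_k\le2n$.

To compute $w^{k+1}$, let $\bar u$ be the projection of $u^k$ on $Q$, so that $\|\hat w^{k+1}-\bar u\|\le\Delta_k$. For $E=1,2,4,\dots$, run Algorithm N on $X=\{w\in Q:\|w-\bar u\|\le E\}$. By Lemma 3.1 and strong convexity, $O(EL)$ iterations give a point within $\delta$ of the minimizer on $X$.

Accept this point if it is within $E/2$ of $\bar u$. The added constraint is then inactive at the minimizer on $X$, which therefore equals $\hat w^{k+1}$. Acceptance occurs at the latest when $E\ge2\Delta_k+1$. The total number of passes is

$$O\Big(L\sum_k(1+\Delta_k)\Big)=O(nL)=O\big((CR^2)^{1/3}L^2\big).$$

It remains to count bits. All magnitudes above, as well as $1/\lambda$ and $1/\lambda_k$, are at most $e^{O(L)}$. Store $g$, $B$ and the iterates with error at most $\eta$ in norm, and interpret a stored iterate as its projection on the relevant feasible set. For $\eta\le\lambda/4$ condition (3.1) still holds, and the recursion of Lemma 3.1 gains an additive error $\eta e^{O(L)}$. Hence $O(L)$ bits per entry suffice. $\square$

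## 4 Following Pointers With Stochastic Access

Let $N$ be even, and let $\pi=(\pi_1,\dots,\pi_r)$ be independent uniformly random permutations of $[N]$. A **chained training set** contains $rN$ *links*, indexed by $(j,v)\in[r]\times[N]$. The training point at link $(j,v)$ depends only on $j$, $v$ and $\pi_j(v)$. The remaining $m-rN$ points do not depend on $\pi$.

The links with a given $j$ form *layer* $j$, which is stored contiguously in the order of $v$. The stored order lists the odd layers, then the even layers, then the remaining points.

The *path* of $v$ consists of the links $(1,v),(2,\pi_1(v)),(3,\pi_2\pi_1(v)),\dots$. The $N$ paths partition the links. The path of $1$ is the *main path*, and its pointers are $p_0=1$ and $p_j=\pi_j(p_{j-1})$.

**Theorem 4.1** *Suppose that $S\ge\log_2m$ and $N\ge\gamma_3(qS)^5r^{22}$. On a chained training set, an $(S,q)$-method with $T\le r/200$ epochs guesses the parity of $p_r$ with probability less than $2/3$.*

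By averaging we may fix the seed. The method is therefore deterministic throughout this section.

### 4.1 Two Probabilistic Tools

The first lemma contains versions of the direct sum and cut-and-paste arguments of communication complexity [3, 4].

**Lemma 4.2** *(i) Let $E_1,\dots,E_n$ be independent events of probability $\beta$, and let $Y$ have entropy at most $H$. Then*

$$\sum_v\mathrm{TV}(Y|E_v,\,Y)\le\sqrt{nH/(2\beta)}.$$

*(ii) Let $Y$ be a finitely valued function of independent inputs $X_1,\dots,X_I$, such that each event $\{Y=y\}$ is a product set. Give each input an alternative law. Let $P$, $P^i$ and $P^{\rm all}$ be the laws of $Y$ when no input, only input $i$, and all inputs follow their alternative laws. Then*

$$\mathrm{TV}(P^{\rm all},P)\le\sum_i\mathrm{TV}(P^i,P).$$

**Proof.** (i) Independence gives $\sum_vI(1_{E_v};Y)\le H$, where $I(\cdot\,;\cdot)$ is mutual information. By Pinsker's inequality, $I(1_{E_v};Y)\ge2\beta\,\mathrm{TV}(Y|E_v,Y)^2$. Now apply the Cauchy–Schwarz inequality.

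(ii) For $P(y)>0$ let $L_i(y)=P^i(y)/P(y)$. The product structure gives $P^{\rm all}(y)=P(y)\prod_iL_i(y)$. Therefore

$$\mathrm{TV}(P^{\rm all},P)=\mathbb E_P\Big(1-\prod_iL_i\Big)_+\le\sum_i\mathbb E_P(1-L_i)_+=\sum_i\mathrm{TV}(P^i,P).\qquad\square$$

The second lemma adapts the pointer chasing argument of Nisan and Wigderson [16] to permutations. Let $Z_0,\dots,Z_r$ be sets of size $h$. Player $j$ holds a uniformly random bijection $\sigma_j:Z_{j-1}\to Z_j$, independent of the others. Fix $p_0\in Z_0$ and let $p_j=\sigma_j(p_{j-1})$.

The players write on a common board. The board determines who writes next and how many bits, and the message is a function of the board and that player's bijection. The protocol has finitely many phases. In phase $t$ only the players in a prescribed *active set* $\mathcal A_t$ may write. Define the *frontier* by $f_0=0$ and

$$f_t=\max\big\{f\in\{f_{t-1},\dots,r\}:\ \{f_{t-1}+1,\dots,f\}\subseteq\mathcal A_t\big\}.$$

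**Lemma 4.3** *Suppose that player $j$ writes at most $b_j$ bits in total and that the final frontier $f$ is less than $r$. Then the expected total variation distance between the law of $p_r$ given the board and the uniform law on $Z_r$ is at most $\sum_j\sqrt{b_j/h}$.*

**Proof.** Carlen, Lieb and Loss [6] proved that, for a uniform bijection $\sigma$ and nonnegative functions $g_x$,

$$\mathbb E\prod_xg_x(\sigma(x))\le\prod_x\big(\mathbb E\,g_x(\sigma(x))^2\big)^{1/2}.$$

Let $\mu$ be any law on bijections, with marginals $\mu_x$. Take $g_x=\sqrt{h\mu_x}$ and $F=\sum_x\ln g_x(\sigma(x))$ in the variational inequality $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\mathrm{unif})+\ln\mathbb Ee^F$. This gives $\sum_x\mathrm{KL}(\mu_x\|\mathrm{unif})\le2\,\mathrm{KL}(\mu\|\mathrm{unif})$. By Pinsker's inequality,

$$\frac1h\sum_x\mathrm{TV}(\mu_x,\mathrm{unif})\le\sqrt{\mathrm{KL}(\mu\|\mathrm{unif})/h}.\tag{4.1}$$

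Enlarge the protocol so that, at the start of phase $t$, the players $j=f_{t-1}+1,\dots,f_t$ announce $p_j$ in turn. For $j\le f$ let $\Gamma_j$ be the board just before $p_j$ is announced, and let $\Gamma_{f+1}$ be the final board. The inputs that produce a given board form a product set, so the $\sigma_j$ remain independent given any board. Let $\epsilon_j$ be the expected distance of $p_j|\Gamma_j$ from uniform.

By the definition of the frontier, player 1 writes nothing in $\Gamma_1$, so $\epsilon_1=0$. For the same reason, when $2\le j\le f+1$, player $j$ writes nothing between $\Gamma_{j-1}$ and $\Gamma_j$. Hence $\sigma_j$ has the same law $\mu$ given $\Gamma_j$ as given $\Gamma_{j-1}$.

The function $x\mapsto\mathrm{TV}(\mu_x,\mathrm{unif})$ takes values in $[0,1]$ and is determined by $\Gamma_{j-1}$. It follows that

$$\epsilon_j=\mathbb E\,\mathrm{TV}(\mu_{p_{j-1}},\mathrm{unif})\le\epsilon_{j-1}+\mathbb E\,\frac1h\sum_x\mathrm{TV}(\mu_x,\mathrm{unif}).$$

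When the other bijections are fixed, $\Gamma_{j-1}$ takes at most $2^{b_j}$ values. Thus $\mathbb E\,\mathrm{KL}(\mu\|\mathrm{unif})=I(\sigma_j;\Gamma_{j-1})\le b_j$, and (4.1) yields $\epsilon_j\le\epsilon_{j-1}+\sqrt{b_j/h}$.

Given the final board, $p_r$ is the image of $p_{f+1}$ under a bijection independent of $p_{f+1}$, so it is no farther from uniform. Removing the announcements cannot increase the expected distance. $\square$

### 4.2 Moving a Path Without Being Noticed

We generate the random lists from arrival times in $[0,1]$, chosen independently for different training points.

* For a permutation, each point arrives once, at a uniform time. We treat lists 3 and 4 as one list, in which the head walks to the second half after it leaves the first.
* For a sample, each point arrives according to a Poisson process of rate 2, and list 1 consists of the first $m$ arrivals. With probability at most $2/m$ there are fewer than $m$ arrivals. In that case the method leaves the list if its head runs off the end.

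Divide $[0,1]$ into $K\ge4r$ equal *windows*. The *pattern* of a path records how many times its $j$th link arrives in window $k$, for all $j$ and $k$. A pattern is *simple* if it has at most one arrival in each window.

For one list, let the *record* $Y$ consist of the state, position and direction of the head at each crossing of a window boundary, followed by the state on leaving the list. An empty window is crossed without change. We use two properties of the record.

First, each boundary is crossed $O(q)$ times. So $Y$ takes at most $e^H$ values, where $H=O(qKS)$.

Second, the way the head leaves a window is determined by the way it entered and by the contents of that window. So, for a fixed initial state, each event $\{Y=y\}$ is a product set in the contents of the $K$ windows.

The next lemma is the central step. It lets us prescribe the pattern of a random path, even though the prescribed pattern has exponentially small probability.

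**Lemma 4.4** *Consider a sample or a permutation. Fix $\pi$, the initial state, a set $V$ of $n\ge N/2$ paths, and the arrival times of all points not on these paths. Let $\tau$ be a simple pattern that is possible for this type of list, with $\nu$ arrivals in total. Then*

$$\frac1n\sum_{v\in V}\mathrm{TV}\big(Y|\{v\text{ has pattern }\tau\},\ Y\big)\le O\Big((r+\nu)K\sqrt{qS/N}\Big)+\frac{2r^2}K.$$

**Proof.** *Samples.* Let $E_{v,k}$ be the event that path $v$ agrees with $\tau$ in window $k$. The windows are independent, so Lemma 4.2(ii) bounds the distance for $v$ by $\sum_k\mathrm{TV}(Y|E_{v,k},Y)$.

If $\tau$ has an arrival in window $k$, then $E_{v,k}$ has probability $(2/K)e^{-2r/K}\ge1/K$. By Lemma 4.2(i), the average over $v$ of the $k$th term is at most $\sqrt{HK/n}$.

Otherwise the complement of $E_{v,k}$ has probability $\beta\le2r/K\le1/2$, and

$$\mathrm{TV}(Y|E_{v,k},Y)=\frac\beta{1-\beta}\,\mathrm{TV}(Y|E_{v,k}^c,Y).$$

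The average over $v$ is then at most $\sqrt{2\beta H/n}\le2\sqrt{rH/(Kn)}$. Summing over the windows gives $(\nu+2\sqrt r)\sqrt{HK/n}$, as required.

*Permutations.* The windows are now dependent, and we recover independence by pairing them. A pattern is a vector of windows, one for each layer, and we write $\tau=(\tau_1,\dots,\tau_r)$.

We first move a single link. Fix a layer $j$ and a window $k\ne\tau_j$. Let $U$ be the set of paths in $V$ whose $j$th link falls in window $\tau_j$ or window $k$. Let $\mathcal D_{j,k}$ consist of $U$ and all arrival times except those of the $j$th links of the paths in $U$.

Given $\mathcal D_{j,k}$, these links choose between the two windows by independent fair coins. For $v\in U$, let $\delta_v$ be the distance between the conditional laws of $Y$ for the two outcomes of the coin of $v$. Lemma 4.2(i) gives $\sum_{v\in U}\delta_v\le2\sqrt{|U|H}$. Set $\Delta_{v,j,k}=\mathbb E[\delta_v\mid v\in U]$. Since $\Pr(v\in U)=2/K$,

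$$\sum_{v\in V}\Delta_{v,j,k}=\frac K2\,\mathbb E\sum_{v\in U}\delta_v\le\sqrt{2nHK}.\tag{4.2}$$

We now move a whole path $v$. Its pattern $t$ is uniform on $[K]^r$. Except with probability $2r^2/K$, the $2r$ windows $\tau_j,t_j$ are distinct. Fix such a $t$. For each $j$ and each path of $V$ other than $v$, condition on whether its $j$th link falls in one of the windows $\tau_j,t_j$, and on its time if it does not.

Let $X_j$ consist of the remaining times in layer $j$, including that of the link of $v$. The inputs $X_1,\dots,X_r$ are independent. Because the $2r$ windows are distinct, the contents of $\tau_j$ and $t_j$ depend only on $X_j$, and the contents of all other windows are fixed.

Lemma 4.2(ii) therefore applies, with the link of $v$ in window $t_j$ under the original law of $X_j$ and in window $\tau_j$ under the alternative law. It bounds the distance between the laws of $Y$ under the patterns $t$ and $\tau$ by a sum of $r$ terms, the $j$th of which moves only the $j$th link.

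Conditioning also on the $X_i$ with $i\ne j$ can only increase the expectation of the $j$th term, and turns it into the quantity $\delta_v$ associated with $\mathcal D_{j,t_j}$. Averaging over the conditioning and over $t$, we obtain

$$\mathrm{TV}\big(Y|\{v\text{ has pattern }\tau\},\ Y\big)\le\frac{2r^2}K+\sum_{j=1}^r\frac1K\sum_{k\ne\tau_j}\Delta_{v,j,k}.$$

By (4.2), the average over $v$ is at most $2r^2/K+r\sqrt{2HK/n}$. $\square$

### 4.3 Proof of Theorem 4.1

Set

$$h=\gamma_4\,qSr^3,\qquad K=600\,hr^3.$$

We choose the integer $\gamma_4$ large, and then $\gamma_3$ large compared with it. Generating the samples from Poisson arrivals changes the probability of success by at most $2T/m<0.01$.

**Step 1: the shadowed run.** Choose distinct $v_1,\dots,v_{h-1}\in[N]\setminus\{1\}$ uniformly, independently of everything else, and let $Z=\{1,v_1,\dots,v_{h-1}\}$. In each of the $2T$ random lists, let $\tau$ be the pattern of the main path. These patterns are independent of each other and of $\pi$, and each has at most $2r$ arrivals on average.

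In the *shadowed run*, whenever $\tau$ is simple, every path of $Z$ is conditioned to have pattern $\tau$ in that list. We claim that this changes the probability of success by at most $0.01$.

Condition on $\pi$ and on the patterns of the main path. Compare two runs that are unmodified before a given list, shadowed after it, and differ only in whether that list is shadowed. The state entering the list is independent of $Z$, and the two runs evolve by the same rules afterwards. It suffices to bound the expected distance between the two laws of the record of this list.

Impose the pattern on $v_1,v_2,\dots$ one at a time. Given $v_1,\dots,v_{i-1}$, the path $v_i$ is uniform among $N-i\ge N/2$ unmodified paths. After conditioning on the arrival times of all other points, Lemma 4.4 bounds the effect of this step. Summing over $i$ and over the $2T\le r$ lists, the total change is at most

$$O\Big(r^2hK\sqrt{qS/N}\Big)+\frac{2r^3h}K.$$

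The second term equals $1/300$. The first is at most $1/300$ when $\gamma_3$ is large, because $r^4h^2K^2qS$ is a constant multiple of $(qS)^5r^{22}$. This proves the claim.

**Step 2: the shadowed run is a protocol.** Put $Z_0=Z$ and $Z_j=\pi_j(Z_{j-1})$, and let $\sigma_j$ be the restriction of $\pi_j$ to $Z_{j-1}$. Call the links on the paths of $Z$ *private*.

Let $\mathcal O$ consist of $Z$, the paths outside $Z$, the patterns of the main path, and the arrival times of every stored index in every list. Then $\mathcal O$ determines the sets $Z_j$. Suppose that all patterns of the main path are simple. All private links of a layer then have the same law of arrival times, whichever path they lie on. Given $\mathcal O$, the $\sigma_j$ are therefore independent uniform bijections.

Each window contains private links from at most one layer. Let player $j$ simulate the method while the head is in a window with private links of layer $j$, and while it reads layer $j$ of list 2. Whenever such a stay ends, the player writes the state, position and direction on the board. The rest of the run can be computed from $\mathcal O$ and the board. Player $j$ writes $O(qS)$ bits for each of these windows and $O(S)$ bits for each stored pass. This gives a bound $b_j$, determined by $\mathcal O$, with $\mathbb Eb_j=O(qSr)$.

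We divide each epoch into five phases, with the following active sets.

| Phase | Active layers |
|---|---|
| List 1 | those with an arrival in $\tau$ |
| Odd layers of list 2 | the odd layers |
| Rest of list 2 | the even layers |
| List 3 | those whose window in $\tau$ lies in $[0,2/3]$ |
| List 4 | those whose window in $\tau$ lies in $[1/3,1]$ |

Call $\mathcal O$ *good* if the following three conditions hold:

1. All patterns of the main path are simple.
2. In every permutation, the first half arrives before time $2/3$ and the second half after time $1/3$.
3. The final frontier is less than $r$.

When $\mathcal O$ is good, only active players write, and Lemma 4.3 applies.

**Step 3: the estimate.** The first condition fails with probability at most $2T\cdot2r^2/K\le1/300$. For the second, all but $hr\le m/100$ of the times in a permutation are independent and uniform. Chebyshev's inequality bounds the probability of failure by $O(r/m)\le1/300$.

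For the third condition, consider the expected advance of the frontier in one epoch. In list 1 each layer is active independently with probability $1-e^{-2}$, so the expected advance is at most $e^2-1$. In list 2 the advance is at most 2. In list 3 each layer is active with probability $2/3$, so the expected advance is at most 2. In list 4 the frontier passes the layer that stopped it, and then at most 2 more on average. The total is less than 14. By Markov's inequality, the third condition fails with probability at most $14T/r\le0.07$.

The set $Z_r$ is a uniform subset of $[N]$ of size $h$. Its fraction of odd elements therefore differs from $1/2$ by at most $1/(2\sqrt h)$ on average. By Lemma 4.3, the probability that $\mathcal O$ is good and the guess is correct is at most

$$\frac12+\frac1{2\sqrt h}+O\Big(r\sqrt{qSr/h}\Big)\le0.51$$

when $\gamma_4$ is large. Adding the contributions, the probability of success is at most $0.51+0.07+2/300+0.01+0.01<2/3$. $\square$

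## 5 A Hard Classification Problem

We now build a chained training set that can be classified correctly exactly when $p_r$ is odd. The chain is divided among $G\le C-1$ classes with $\ell$ layers each, so that $r=G\ell$. Dividing it keeps each class vector short, which is why more classes permit a longer chain.

### 5.1 The Training Set

Let $s=6r+5$ and $d_0=\lceil4s^2\ln N\rceil$. Choose unit vectors $u_1,\dots,u_N\in\mathbb R^{d_0}$ with $|u_v^Tu_{v'}|\le1/s$ for $v\ne v'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

The feature space has $\ell+1$ blocks of dimension $d_0+1$, together with further coordinate vectors $x_*$, $e_0,\dots,e_G$ and $f_1,\dots,f_G$. The *nodes* are the symbol $*$ and the pairs $\langle j,v\rangle$ with $0\le j\le r$ and $v\in[N]$. The vector $x_{\langle j,v\rangle}$ equals $(u_v,1)$ in block $j\bmod(\ell+1)$ and is zero elsewhere.

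Write $g^+$ and $g^-$ for the successor and predecessor of $g$ in the cyclic order on $[G]$. There are three kinds of training points.

**Arcs.** An arc $a\to a'$ in class $g$ is the point $x_{a'}-x_a+e_0+e_g$ with label $g$. We include:

* $\langle j-1,v\rangle\to\langle j,\pi_j(v)\rangle$ in class $\lceil j/\ell\rceil$, for all $j\in[r]$ and $v\in[N]$ (these are the links);
* $*\to\langle0,1\rangle$ in class 1;
* $\langle r,v\rangle\to*$ in class $G$, for every even $v$.

**Transfers.** A transfer of node $a$ from class $g$ is the point $x_a+f_g$ with label $g^+$. We transfer every node $\langle g\ell,v\rangle$ from each class $g<G$, and the node $*$ from class $G$.

**Gates.** For each $g\in[G]$ we include $e_0+e_g$ with label $0$, and $f_g$ with label $g$.

If $G=1$ we omit the transfers and everything that involves $f_1$. All points have norm at most 3, and only the links depend on $\pi$. For $N\ge4$ there are at most $3rN$ points.

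The *margin* of $w$ at a point $(z,y)$ is $\min_{c\ne y}(w_y-w_c)^Tz$.

**Lemma 5.1** *If $p_r$ is even, no $w$ has positive margin at every point. If $p_r$ is odd, some $w$ with $|w|\le113\,r\sqrt\ell$ has margin at least 1 at every point.*

**Proof.** Suppose that all margins are positive, and put $\varphi_g(a)=(w_g-w_0)^Tx_a$. An arc $a\to a'$ in class $g$, together with the gate $e_0+e_g$, gives

$$\varphi_g(a')-\varphi_g(a)>(w_0-w_g)^T(e_0+e_g)>0.$$

A transfer of $a$ from class $g$, together with the gate $f_g$, gives

$$\varphi_{g^+}(a)-\varphi_g(a)>(w_g-w_{g^+})^Tf_g>0.$$

If $p_r$ is even, following the main path leads to the contradiction

$$\varphi_1(*)<\varphi_1(\langle0,1\rangle)<\dots<\varphi_G(\langle r,p_r\rangle)<\varphi_G(*)\le\varphi_1(*).$$

Now let $p_r$ be odd, and put $M=5s$. Set $w_0=0$, and $w_c=-Me_0$ for $c>G$. For $g\in[G]$, define $w_g$ as follows.

* For $(g-1)\ell\le j\le g\ell$, block $j\bmod(\ell+1)$ holds $(su_{p_j},\,4j+2g)$.
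* The coefficient of $x_*$ is $s$ if $g=1$, and $s-2$ otherwise.
* The coefficients of $e_0,e_g,f_g,f_{g^-}$ are $-M,\ M-1,\ M,\ M-1$.

All other coefficients are zero.

For the layers held by class $g$, we have $\varphi_g(\langle j,v\rangle)=4j+2g+s$ when $v=p_j$, and $|\varphi_g(\langle j,v\rangle)-4j-2g|\le1$ otherwise. Since $\pi_j$ is a permutation, a link has both of its ends on the main path or neither. Hence $\varphi_g$ increases by at least 2 along every link.

The same holds for the other arcs. Indeed $\varphi_1(\langle0,1\rangle)=s+2$, and $\varphi_G(\langle r,v\rangle)\le6r+1=s-4$ for even $v$. For every transfer, $\varphi_{g^+}(a)=\varphi_g(a)+2$. Finally, $|w_c^Tx_a|\le2s$ for all classes $c$ and nodes $a$.

At an arc in class $g$, the label therefore scores at least 1, class 0 scores 0, and every other class scores at most $4s-M<0$. At a transfer from class $g$, the label scores exactly 1 more than class $g$. Its score is at least $3s-1$, while the remaining classes score at most $2s$. At the gates the margin is 1 by construction.

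Lastly, $\|w_c\|^2\le2(\ell+1)s^2+s^2+4M^2\le105\,\ell s^2$ for every $c$, and $s\le11r$. $\square$

### 5.2 Proof of Theorem 2.1(a)

Let $\Lambda=\ln(4mC)$ and $R'=R/(340\Lambda)$. If $R'<1$, the assertion is trivial for small $\gamma_2$. Otherwise set

$$G=\min\{C-1,\lfloor R'\rfloor\},\qquad\ell=\lfloor(R'/G)^{2/3}\rfloor,\qquad r=G\ell,\qquad N=2\lfloor m/(6r)\rfloor.$$

These choices give

$$r\sqrt\ell\le R',\qquad\frac\rho{1020\Lambda}\le r\le\rho.$$

The number of features used is

$$(\ell+1)(d_0+1)+2G+2\le1000\,\ell r^2\Lambda\le R^2\le d.$$

Divide all feature vectors by 3, and add copies of one gate until there are exactly $m$ points. Store them in the order of Section 4. The result is a chained training set in the unit ball.

Suppose that $p_r$ is odd. Multiplying the vector of Lemma 5.1 by $3\Lambda$ gives a point of $Q$ whose margins are all at least $\Lambda$. Hence

$$\min_QJ\le Ce^{-\Lambda}=\frac1{4m},$$

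and every $\varepsilon$-solution has $J\le1/(2m)$. A single point with nonpositive margin contributes at least $(\ln2)/m$ to $J$. So every $\varepsilon$-solution has positive margin at all points.

Extend the given method by one epoch and one bit, in which it checks the margins of its own output. Let it answer "odd" if all of them are positive, and "even" otherwise. By Lemma 5.1 it is always right when $p_r$ is even. It is right with probability at least $1/2$ when $p_r$ is odd. Its overall probability of success is thus at least $3/4$.

When $\gamma_1$ is large, (2.1) gives $N\ge m/(6r)\ge\gamma_3(q(S+1))^5r^{22}$. Theorem 4.1 then implies

$$T+1>\frac r{200}\ge\frac{\rho}{204000\,\Lambda}.\qquad\square$$

## 6 Conclusions

We have determined, up to logarithmic factors, the worst-case number of data accesses needed to fit a multinomial logistic model by sweeps and uniform samples. The result holds at accuracy $1/(4m)$ in the regime (2.1), with memory large enough for a Hessian. In this regime neither sampling, nor reshuffling, nor repeated use of a large sample improves on a Newton method that sweeps the data. When there are at least $R$ classes, acceleration does not improve on it either.

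The lower bound has clear limits. It concerns worst-case separable data and accuracy of order $1/m$. The powers in (2.1) are large, and we have not tried to minimize them, so the theorem says nothing quantitative about the speech recognition problem of [5]. It does not cover methods that store a number for every training point.

It also does not cover methods that choose which index to read, including those that draw at unit cost from an adaptively reweighted distribution. Such methods can follow the main path of our training sets directly. Whether they can reduce the cost on every training set is the main question left open.
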